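# Trading Trainable Parameters for Frozen Width in Factorized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon and Shit factor the first layer of a ReLU network of width $m$ as $ABC$, freeze the random matrices $A$ and $C$, and train only the $k\times\ell$ core $B$. We ask whether the frozen width can take the place of trainable parameters, and we find the exchange rate. For $m\ge n^6$ and $n$ inputs that are separated on average, a $k\times2$ core with $O(1+n/\log m)$ entries can fit any given binary labels with high probability. This is optimal among all core shapes and all frozen weights. For real labels, small error $\varepsilon$ and larger widths, we prove a sharp threshold at $k=(1+o(1))\,n\log(1/\varepsilon)/\log m$. Each row of the core thus stores $\log_2m$ bits.

## 1 Introduction

Very wide networks are easy to analyze and expensive to train. Using the neural tangent kernel (NTK), Du et al. [6] proved that gradient descent fits $n$ samples at width of order $n^6/\lambda_0^4$, where $\lambda_0$ is the least eigenvalue of the kernel matrix.

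Ailon and Shit [10] keep this width but write the weight matrix as $ABC$. Here $C$ is a Johnson–Lindenstrauss map, $A$ is a Gaussian expansion to $m$ neurons, and only $B\in\mathbb R^{k\times\ell}$ is trained. Their analysis uses $k=\tilde O(m\lambda_0/n^2)$, so a wider network receives a larger core.

The factorization makes the width and the number of trainable parameters independent, which raises the opposite question. *Can a wider frozen layer make do with a smaller core?* One might expect not. The frozen weights know nothing about the data, and the function they compute converges in distribution as $m$ grows. Moreover, the NTK matrix is singular as soon as $kℓ<n$.

We show that it can, and we determine by how much.

- For binary labels on inputs that are separated on average, the least possible number of trainable parameters is $\Theta(1+n/\log m)$ for $m\ge n^6$ (Lemma 3.1 and Theorem 5.1). At the width used in [10], this is $O(n/\log n)$.
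- The factorized network has VC dimension $\Theta(k\ell\log m)$ (Corollary 5.1).
- For real labels and $\ell=2$, we obtain the threshold with its leading constant (Theorem 6.1).

The idea is that a core of nearly rank one sends all inputs into a window of angular size about $1/m$. In such a window the kinks of the frozen network resemble a Poisson process. There are about $m^k$ windows, they are nearly pairwise independent, and the core only has to select one that already fits the labels.

Our theorems concern the existence of a core. We do not claim that gradient descent finds it.

## 2 Related Work

Munteanu et al. [12] lowered the width in [6] to $O(n^2/\lambda_0^2)$ with a coupled initialization. Without regard to training, Bubeck et al. [7] fit $n$ generic points in $\mathbb R^d$ with $4\lceil n/d\rceil$ neurons. Both use at least $n$ trainable parameters.

Park et al. [9] and Vardi et al. [14] memorize with $o(n)$ parameters using specially designed deep networks. Like them, we first place the data on a line. Shen, Yang and Zhang [13] and Zhang [19] trade target-dependent parameters for fixed ones, again by design. Our frozen part is a single random hidden layer.

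Random frozen networks have been steered by input programs [11], biases [16] and prompts [17]. The closest of these works is by Englert and Lazić [11], who reprogram a random two-layer ReLU network whose width is at most its input dimension. Our effect appears in the opposite regime. Tan et al. [18] measure the bits stored per adapter parameter experimentally. We know of no earlier result that memorizes with $o(n)$ trainable parameters in a shallow network with random frozen weights.

Selecting among exponentially many random candidates also underlies the subset-sum approach to lottery tickets [8]. Our second moment argument is modeled on proofs of exceptional times in dynamical percolation [5]. ReLU networks with Poisson neurons were studied by Parhi et al. [15].

## 3 Preliminary

Let $\sigma(z)=\max\{z,0\}$, let $\phi$ be the standard normal density, and let $A_r$ denote the $r$-th row of $A$. We write $c$ for positive absolute constants and $K$ for constants that depend only on the failure probability $\delta$. Both may change from line to line.

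Since $\sigma$ is positively homogeneous, all scale factors in [10] can be moved into $B$. So we take $A\in\mathbb R^{m\times k}$ and $C\in\mathbb R^{\ell\times d}$ with standard Gaussian entries and $v$ uniform in $\{\pm1\}^m$, all independent. For unit inputs $X_1,\dots,X_n\in\mathbb R^d$, the outputs are
$$u_i(B)=g(BCX_i),\qquad g(z)=\sum_{r\le m}v_r\,\sigma(A_rz).$$
The core $B$ *fits* $y\in\{\pm1\}^n$ if $y_iu_i>0$ for all $i$. It *$\varepsilon$-fits* $y\in[-1,1]^n$ if $|u_i-y_i|\le\varepsilon$ for all $i$. As in [10], the data and labels are fixed before the frozen weights are drawn.

We assume that no two inputs are parallel, and we measure their crowding by
$$\Gamma=2+\frac1{n^2}\sum_{i\ne j}\frac1{\sin\angle(X_i,X_j)}.$$
The inputs are *separated on average* if $\Gamma=O(1)$. This holds, for example, for typical uniform samples from the sphere in any dimension $d\ge3$.

We use three known facts.

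**(F1)** Any $J$ affine functions on $\mathbb R^D$ have at most $(2J+1)^D$ sign patterns in $\{-,0,+\}^J$.

**(F2)** Log-concavity is preserved by restriction to convex sets, linear images and independent sums. In fixed dimension, a log-concave density with covariance $\Sigma$ is bounded by $O(\det\Sigma^{-1/2})$ [3, Theorem 5.14]. Log-concave densities that converge weakly to a continuous density converge uniformly [4, Proposition 2].

**(F3)** If at least $J$ of the numbers $c_r$ satisfy $|c_r|\ge\alpha$, then $\Pr(|\sum_rv_rc_r|\le x)=O((1+x/\alpha)/\sqrt J)$ [1].

### 3.1 A Counting Bound

The usual counting argument for piecewise linear networks [2] limits what any frozen weights can achieve.

**Lemma 3.1.** *Let $A,C,v$ have any distribution. If each $y\in\{\pm1\}^n$ can be fitted with probability at least $1/2$, then*
$$k\ell\ge\frac{n-1}{\log_2(9n^2m)}.$$
*If $\varepsilon\le1/3$ and each $y\in[-1,1]^n$ can be $\varepsilon$-fitted with probability at least $1/2$, then*
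$$k\ell\ge\frac{n\log(1/(3\varepsilon))-1}{\log(9n^2m/\varepsilon)}.$$

*Proof.* Some draw of the frozen weights fits half of all labelings. The $nm$ preactivations are linear in $B$, and on each of their sign patterns so are the outputs. By (F1), $2^{n-1}\le(3nm)^{k\ell}(3n)^{k\ell}$.

For the second claim, restrict the labels to the multiples of $3\varepsilon$ in $[0,1]$. There are between $1/(3\varepsilon)$ and $1/\varepsilon$ such levels. Apply the same count to the outputs minus the midpoints of consecutive levels. ∎

We first show that the core can select any Poisson event of probability roughly $m^{-k}$ or more. We then estimate the Poisson probability of fitting the labels.

## 4 Reducing the Network to a Poisson Process

Fix $T\ge1$. A *mark* $(v,b,w)\in\{\pm1\}\times\mathbb R^2$ represents the neuron $t\mapsto v\sigma(b+wt)$. It *hits* if $|b|\le T|w|$, that is, if its kink lies in $[-T,T]$.

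Let $\nu$ be the measure on hitting marks that equals $\phi(w)\,db\,dw$ for each sign. Its total mass is $|\nu|\le4T$. Let $\mathcal P$ be the Poisson process with intensity $\nu$. For a finite set $P$ of hitting marks, put
$$F_P(t)=\sum_{(v,b,w)\in P}v|w|\,\sigma(t+b/w).$$

Let $\mathcal G$ be a measurable family of such sets, each having at most $N$ marks, all with $|w|\le\omega$. Here $N\ge T$ and $\omega\ge1$. Fix a tolerance $\eta\in[e^{-m^{1/3}},1]$ and define
$$\theta_0=\frac{N^2e^{\omega^2/2}\log^3m}{m}.$$

In the next two lemmas we consider a sequence of instances with $m\to\infty$ and $\theta_0\le1$. The vector $v$ is fixed in each instance, and $m^{-1/2}\sum_rv_r$ converges. Note that $N\le\sqrt m/\log^{3/2}m$ and $\omega^2\le2\log m$.

A *frame* is a matrix $U\in\mathbb R^{k\times2}$ with orthonormal columns. To it we associate the core $B=U\,\mathrm{diag}(\mu,1)$, where $\mu=m/\sqrt{8\pi}$. Put $Y_r=A_rU$ and $(b_r,w_r)=A_rB$. The pair $(b_r,w_r)$ has density
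$$\frac2m\,e^{-b^2/2\mu^2}\phi(w).\tag{1}$$
Each neuron therefore hits with a probability $q\le|\nu|/m$.

A neuron that does not hit is on *side* $+$ if $b_r>T|w_r|$, and on side $-$ otherwise. Let $P$ be the set of hitting marks, and define $L,L_*\in\mathbb R^4$ by
$$L^\pm=\frac1{\sqrt m}\sum_{r\text{ on side }\pm}v_rY_r,\qquad L_*^\pm=-\frac1{\sqrt m}\sum_{r\text{ hits},\ \pm w_r<0}v_rY_r.$$
Using $\sigma(x)=x+\sigma(-x)$, we get for $|t|\le T$
$$g(\pm B(1,t))=F_P(t)\pm\sqrt m\,\langle L^\pm-L_*^\pm,(\mu,t)\rangle.\tag{2}$$
The vector $L_*$ depends only on $P$, and $\|L_*\|=O(N\omega/\sqrt m)=o(1)$ when $P\in\mathcal G$.

Let $E_U$ be the event that $P\in\mathcal G$ and $L$ lies in the cube of side $\eta/m^2$ centered at $L_*$. This cube has volume $V=\eta^4/m^8$. On $E_U$, the last term of (2) is at most $\eta$ in absolute value.

Primes refer to a second frame $U'$. Put $S=U^\top U'$ and $\theta=\det(I-S^\top S)^{1/2}$. Then $\theta^2$ is the determinant of the covariance of $(Y_r,Y'_r)$, and also of the conditional covariance of $Y'_r$ given $Y_r$.

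**Lemma 4.1.** *There is a Gaussian density $\psi$ on $\mathbb R^4$ for which the following hold after any $2N$ or fewer neurons are deleted. In each part we discard an event of conditional probability $O(e^{-\sqrt m})$.*

*(a) Given that no neuron hits at $U$, the density of $L$ is $\psi+o(1)$, uniformly.*

*(b) Given that no neuron hits at $U$ or $U'$, the density of $(L,L')$ is $O(\theta^{-2})$. If $\theta\to1$, it is $\psi\otimes\psi+o(1)$, uniformly.*

*Proof.* The *type* of a neuron is its side in (a) and its pair of sides in (b). By Hoeffding's inequality, outside an event of probability $O(e^{-\sqrt m})$ the count of every type is within $m^{3/4}$ of its mean. Fix such an assignment of types. The neurons remain independent, and each is a Gaussian restricted to a convex set. So $L$ in (a) and $(L,L')$ in (b) are log-concave.

Consider (a), or (b) with $\theta\to1$, which forces $S\to0$. By Lyapunov's central limit theorem, the vector minus its conditional mean converges to a nondegenerate Gaussian that does not depend on the assignment. By (F2), the densities converge uniformly.

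After averaging over assignments, the density is within $o(1)$ of a mixture of translates of one Gaussian density. Such mixtures are uniformly Lipschitz. Without conditioning on the types, the central limit theorem gives a Gaussian weak limit $\psi$ in (a) and $\psi\otimes\psi$ in (b). Averaging over small balls and using the Lipschitz bound turns this weak convergence into uniform convergence.

For general $\theta$, suppose that $b_r$ and $b'_r$ are nonnegatively correlated. Then the types $(+,+)$ and $(-,-)$ each have unconditional probability at least $1/4-2q\ge1/5$. Conditioning on such a type multiplies densities by at most $5$. Hence each linear functional of $(Y_r,Y_r')$ keeps a constant fraction of its variance.

The contribution of type $(+,+)$ to $(L^+,L'^+)$ thus has covariance determinant at least $c\theta^2$. By (F2), its density is $O(1/\theta)$. Independently, the same holds for the contribution of type $(-,-)$ to $(L^-,L'^-)$. The other types add an independent shift, so the joint density is $O(\theta^{-2})$. For negative correlation, use the types $(+,-)$ and $(-,+)$. ∎

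**Lemma 4.2.** *Let $Z=e^{|\nu|}\Pr(\mathcal P\in\mathcal G)$ and $p=\psi(0)\,V(1-q)^mZ$. Then*
$$\Pr(E_U)\ge(1-o(1))\,p,\qquad p\ge(1-o(1))\,\psi(0)V\Pr(\mathcal P\in\mathcal G).$$
*For $\theta\ge\theta_0$ we have $\Pr(E_U\cap E_{U'})=O(\theta^{-2})\,p^2$. If also $\theta\to1$, this probability is at most $(1+o(1))p^2$.*

*Proof.* The bound on $p$ follows from $mq\le|\nu|$ and $mq^2=o(1)$.

Let $\mathcal G_j$ be the set of ordered $j$-tuples of marks that form a member of $\mathcal G$. Then $Z=\sum_{j\le N}\nu^j(\mathcal G_j)/j!$. To compute $\Pr(E_U)$, sum over the ordered list of the $j$ hitting neurons and divide by $j!$.

For each sequence of signs there are $(m/2+O(\sqrt m))^j=(1+o(1))(m/2)^j$ lists. By (1), the listed marks have density $(1+o(1))(2/m)^j$ with respect to $\nu^j$ on $\mathcal G_j$. The other neurons all miss with probability $(1+o(1))(1-q)^m$. By Lemma 4.1(a), $L$ then lies in its cube with probability at least $(1-o(1))\psi(0)V$. This proves the first claim.

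Now let $\theta\ge\theta_0$. Given $(b_r,w_r)$, the density of $(b'_r,w'_r)$ is at most $1/(2\pi\mu\theta)$. On hitting marks with $|w'|\le\omega$, its density with respect to $\nu$ is therefore at most
$$\beta=\frac{2e^{\omega^2/2}}{m\theta},\qquad\text{and}\qquad N^2\beta\le\frac2{\log^3m}.$$
Let $q_2$ be the probability that a neuron hits at both frames. Treating $|w'|>\log m$ separately gives
$$mq_2\le o(1)+O\!\left(\frac{T^2\log^2m}{m\theta}\right)=o(1).$$

Sum over two ordered lists of hitting neurons, one for each frame. The unlisted neurons miss at both frames with probability at most
$$(1-2q+q_2)^{m-2N}=(1+o(1))(1-q)^{2m}.$$
If the lists share $s$ neurons, the shared positions can be matched in at most $N^{2s}$ ways. Each distinct listed neuron contributes at most $m/2+O(\sqrt m)$ choices and a density factor of at most $2/m$. Each shared neuron contributes a further factor of at most $\beta$. Before the conditions on $L$ and $L'$ are imposed, the sum is thus at most
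$$(1+o(1))(1-q)^{2m}Z^2\sum_{s\ge0}(N^2\beta)^s=(1+o(1))(1-q)^{2m}Z^2.$$

Finally, apply Lemma 4.1(b) to the unlisted neurons. The listed neurons add an independent shift to $(L,L')$. Given the listed marks, this shift has expected norm $O(N\omega/\sqrt m)=o(1)$. Indeed, given $Y_r'$, the vector $Y_r$ has mean of norm at most $\|Y'_r\|$ and covariance at most $I$, and conversely.

Both cube conditions therefore hold with probability $O(\theta^{-2})V^2$, and with probability at most $(1+o(1))\psi(0)^2V^2$ if $\theta\to1$. The discarded event is negligible because $e^{-\sqrt m}=o(V^2)$. ∎

These lemmas give the main theorem of the section.

**Theorem 4.1.** *For every $\delta>0$ there is $K$ with the following property. Suppose that $k,m\ge K$ and*
$$\eta^4\Pr(\mathcal P\in\mathcal G)\ge k^2m^9\,\theta_0^{\,k-4}.\tag{3}$$
*Then with probability at least $1-\delta$ over $A$ and $v$, there are $B\in\mathbb R^{k\times2}$ and $P\in\mathcal G$ such that*
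$$|g(\pm B(1,t))-F_P(t)|\le\eta\quad\text{for both signs and all }|t|\le T.$$

*Proof.* Condition (3) implies $\theta_0\le1$. With probability at least $1-\delta/2$ we have $|\sum_rv_r|\le\sqrt{2m/\delta}$. By passing to subsequences, it suffices to show that the success probability over $A$ tends to one along any sequence as above in which also $k\to\infty$.

Let $U'$ be a uniformly random frame. Write $U'=G(G^\top G)^{-1/2}$ with $G$ Gaussian, so that $U'$ is independent of $G^\top G$. If $G_\perp$ is the projection of $G$ orthogonal to $U$, then
$$\theta^2\det(G^\top G)=\det(G_\perp^\top G_\perp).$$
The two determinants are distributed as independent products $\chi^2_k\chi^2_{k-1}$ and $\chi^2_{k-2}\chi^2_{k-3}$, respectively. Taking moments gives
$$\mathbb E\,\theta^s=\frac{(k-2)(k-3)}{(k-2+s)(k-3+s)}\qquad(s>3-k).$$
So $\theta\to1$ in probability, $\mathbb E\,\theta^{-4}=O(1)$, and $\Pr(\theta<\theta_0)\le k^2\theta_0^{k-4}$.

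Let $\Xi$ be the Haar measure of the set of frames $U$ at which $E_U$ holds. Its mean is $p'=\Pr(E_U)$. Lemma 4.2 and the estimates on $\theta$ give
$$\mathbb E\,\Xi^2\le(1+o(1))\,p^2+p'k^2\theta_0^{k-4}.$$
By (3), $k^2\theta_0^{k-4}=O(p/m)$. Hence $\Pr(\Xi>0)\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2\to1$, and (2) completes the proof. ∎

## 5 Reducing Trainable Parameters

Let $-T=t_0<t_1<\dots<t_n\le T$. Put $d_i=t_i-t_{i-1}$ and $d_{n+1}=1$, and define
$$\rho_i=\min\{d_i,\ 1/d_i,\ d_{i+1},\ 1/d_{i+1}\}.$$

**Lemma 5.1.** *Let $\omega\ge36$ and $N=24T+2n$. Suppose that $|y'_i|\le\rho_i$ and $0<\eta_i\le\rho_i$. Let $\mathcal G$ consist of the sets $P$ of at most $N$ marks, all with $|w|\le\omega$, such that $|F_P(t_i)-y'_i|\le\eta_i$ for every $i\ge1$. Then*
$$\Pr(\mathcal P\in\mathcal G)\ge e^{-8T\phi(\omega)}\prod_{i\le n}c\,\rho_i^6\,\eta_i.$$

*Proof.* The first factor is the probability that no mark has $|w|>\omega$. Condition on this event. The kinks $\tau=-b/w$ and slope jumps $h=v|w|$ then form a Poisson process on $[-T,T]\times[-\omega,\omega]$ with intensity $2|h|\phi(h)$.

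Expose this process from left to right. At $t_i$ we require the value to be within $\eta_i$ of $y_i'$ and the right slope to be at most $\rho_i$ in absolute value. At $t_0$ both value and slope are zero.

Suppose the requirement holds at $t_{i-1}$, and put $\lambda=\min\{1,d_i\}$. Without new kinks, the value and slope at $t_i$ would be bounded by $3\lambda$ and $1$.

If $d_i>1$, first expose $(t_{i-1},t_i-1]$. Its contribution to the value and slope at $t_i$ is $J-J'$, where $J$ and $J'$ come from the positive and negative jumps and are i.i.d. By Markov's inequality, with probability at least $1/2$ the vector $J$ uses at most $6d_i$ kinks and lies in $[0,6d_i^2]\times[0,6d_i]$.

Divide this rectangle among at most $49d_i^3$ unit squares. By Cauchy–Schwarz, with probability at least $c/d_i^3$ both $J$ and $J'$ have these properties and lie in the same square. On that event, and also when $d_i\le1$, the value and slope at $t_i$ are so far bounded by $4\lambda$ and $2$.

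In $(t_i-\lambda,t_i]$ we ask for exactly two kinks. They lie at $t_i-\lambda\alpha_1$ and $t_i-\lambda\alpha_2$, with $\alpha_1\in[3/4,1)$ and $\alpha_2\in[1/4,1/2]$. The requirement at $t_i$ says that
$$(x,x')=(\alpha_1h_1+\alpha_2h_2,\ h_1+h_2)$$
lies in a given rectangle with sides $2\eta_i/\lambda$ and $2\rho_i$, contained in $[-6,6]\times[-3,3]$. On this rectangle $|h_1|,|h_2|\le36$.

For fixed $x$, both $h_1$ and $h_2$ are affine in $x'$ with slope at least $1/3$ in absolute value. So on at least half of the rectangle, $|h_1|,|h_2|\ge\rho_i/12$. The two kinks therefore succeed with probability at least $c\lambda^2\cdot\rho_i^2\cdot\eta_i\rho_i$.

Since $\min\{d_i^2,d_i^{-3}\}\ge\rho_i^3$, step $i$ succeeds with conditional probability at least $c\rho_i^6\eta_i$. It uses at most $12d_i+2$ kinks, and these bounds sum to at most $N$. ∎

We use only the first two rows of $C$. Put
$$s_i=C_1X_i,\qquad t_i=n\,C_2X_i/s_i,\qquad T=1+\max_i|t_i|,$$
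and relabel the inputs so that the $t_i$ increase. If we use $B\,\mathrm{diag}(1,n)$, padded with zero columns, as the core, then
$$u_i=|s_i|\;g\big(\mathrm{sign}(s_i)\,B(1,t_i)\big).\tag{4}$$

**Lemma 5.2.** *With probability at least $1-\delta$ over $C$, we have $T\le Kn^2$ and $\sum_i|\log d_i|\le Kn\log\Gamma$, and all of $|s_i|^{\pm1}$ and $d_i^{\pm1}$ are at most $M=Kn^2\Gamma$.*

*Proof.* Before sorting, each $s_i$ is standard normal and each $t_i/n$ is standard Cauchy. A union bound handles $T$ and $|s_i|^{\pm1}$. Also $d_i\le2T$ and $d_1\ge1$.

Given $C_1$, and again before sorting, $t_i-t_j$ is a centered Gaussian with standard deviation at least $n\sin\angle(X_i,X_j)/|s_i|$. Hence
$$\Pr(|t_i-t_j|\le x)\le\frac{x}{n\sin\angle(X_i,X_j)}.$$
So the expected number of $2\le i\le n$ with $d_i\le x$ is at most $n\min\{1,x\Gamma\}$. This bounds $\max_i1/d_i$. Integrating against $dx/x$ over $(0,1)$ gives $\mathbb E\sum_i\log_+(1/d_i)\le n(1+\log\Gamma)$.

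For the large gaps, write $t_i=n\tan\gamma_i$ with $|\gamma_i|<\pi/2$. For $i\ge2$,
$$d_i=\frac{n\sin(\gamma_i-\gamma_{i-1})}{\cos\gamma_i\cos\gamma_{i-1}},\qquad\text{so}\qquad\log_+d_i\le n(\gamma_i-\gamma_{i-1})-\log\cos\gamma_i-\log\cos\gamma_{i-1}.$$
The unsorted angles are uniform, so the sum has expectation at most $\pi n+2n\log2$. Markov's inequality finishes the proof. ∎

We can now match the counting bound.

**Theorem 5.1.** *For every $\delta>0$ there is $K$ with the following property. Let $\ell\ge2$, $m\ge\max\{n^6,K\}$, $\varepsilon\in(0,1]$ and $\log(\Gamma/\varepsilon)\le m^{1/4}$.*

*(a) If $k\ge K\left(1+\dfrac{n\log\Gamma}{\log m}\right)$, then each $y\in\{\pm1\}^n$ is fitted by some core with probability at least $1-\delta$.*

*(b) If $k\ge K\left(1+\dfrac{n\log(n\Gamma/\varepsilon)}{\log m}\right)$, then each $y\in[-1,1]^n$ is $\varepsilon$-fitted by some core with probability at least $1-\delta$.*

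*Proof.* Apply Lemma 5.2 and Theorem 4.1, each with $\delta/2$. Take $N=24T+2n$ and $\omega=\max\{36,\sqrt{2\log n}\}$. Then $8T\phi(\omega)\le Kn$, and for large $m$
$$\theta_0\le\frac{Kn^5\log^3m}{m}\le m^{-1/7}.\tag{5}$$
For large $k$ and $m$, the right side of (3) is therefore at most $m^{-k/8}$.

For (a), use Lemma 5.1 with $y'_i=y_i\rho_i$ and $\eta_i=\rho_i/2$, and set $\eta=1/(4M)$. Since $\sum_i\log(1/\rho_i)\le2\sum_i|\log d_i|$, we get
$$\eta^4\Pr(\mathcal P\in\mathcal G)\ge\Gamma^{-Kn}.$$
So (3) holds when the constant in the theorem is large enough. As $\eta\le\rho_i/4$, equation (4) gives $y_iu_i\ge|s_i|\rho_i/4>0$.

For (b), take $y_i'=y_i/(M^2|s_i|)$ and $\eta_i=\eta=\varepsilon/(2M^3)$. Then
$$\eta^4\Pr(\mathcal P\in\mathcal G)\ge\varepsilon^{n+4}(n\Gamma)^{-Kn},\tag{6}$$
and (3) holds again. By (4), $|M^2u_i-y_i|\le2\eta M^2|s_i|\le\varepsilon$. It remains to multiply the core by $M^2$. ∎

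**Corollary 5.1.** *Let $2\le\ell\le d$, $k\ge K$ and $m\ge(k\ell)^7$. With probability at least $1-\delta$, the class $\{x\mapsto\mathrm{sign}\,g(BCx):B\in\mathbb R^{k\times\ell}\}$ has VC dimension $\Theta(k\ell\log m)$.*

*Proof.* Lemma 3.1 gives the upper bound.

For the lower bound, take $n=\lfloor ck\log m\rfloor$, $T=n$ and $t_i=i-n$. All gaps equal one, and $m\ge n^6$. For small $c$, the proof of Theorem 5.1(a) shows that each labeling of the points $(1,t_i)$ is fitted with probability at least $1-\delta/2$. By Markov's inequality, half of all labelings are fitted with probability at least $1-\delta$. By the Sauer–Shelah lemma, at least $(n-1)/2$ of the points are then shattered.

Place a copy of the shattered set in each of $\lfloor\ell/2\rfloor$ disjoint coordinate planes of $\mathbb R^\ell$. Different copies use different columns of $B$, so their union is shattered. Since $C$ is almost surely onto, we can pull these points back to $\mathbb R^d$ and normalize them. ∎

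**Parameter Count:** For $\Gamma=O(1)$ and $\ell=2$, part (a) matches Lemma 3.1 up to a constant. For arbitrary inputs, part (b) does so once $\varepsilon\le1/(4n\Gamma)$. At width $n^6$, with $\lambda_0$ and $\Gamma$ constant, the core used in [10] has $\tilde O(n^4)$ entries. Fitting binary labels requires only $\Theta(n/\log n)$.

## 6 The Limit of the Reduction

Consider a sequence of instances with
$$\log(n\Gamma)\ll\log(1/\varepsilon)\ll\log m\ll n\log(1/\varepsilon),\tag{7}$$
where $a\ll b$ means $a/b\to0$. One example is $\Gamma=n^{O(1)}$, $\varepsilon=e^{-\log^2n}$ and $m=e^{\log^3n}$. Put
$$k_*=\frac{n\log(1/\varepsilon)}{\log m}.$$
Then $k_*\to\infty$ and $k_*=o(n)$. For $\ell=2$, Lemma 3.1 only requires $k\ge(1/2-o(1))k_*$. The true threshold for random frozen weights is twice as large.

**Theorem 6.1.** *Assume (7), let $\ell=2$, and fix $\zeta\in(0,1)$.*

*(a) If $k\ge(1+\zeta)k_*$, each $y\in[-1,1]^n$ can be $\varepsilon$-fitted with probability $1-o(1)$.*

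*(b) If $k\le(1-\zeta)k_*$, then with probability $1-o(1)$ the labels that can be $\varepsilon$-fitted occupy at most an $\varepsilon^{(\zeta-o(1))n}$ fraction of $[-1,1]^n$.*

*Proof.* (a) By the first inequality in (5), $\theta_0\le m^{-1+o(1)}$. So the right side of (3) is at most $m^{-(1-o(1))k}$. By (6), the left side is at least $\varepsilon^{(1+o(1))n}$. The proof of Theorem 5.1(b) therefore applies for every fixed $\delta$.

(b) We may take $k=\lfloor(1-\zeta)k_*\rfloor$. Write $Q$ for quantities of size $\varepsilon^{-o(1)}$, which may grow from line to line. By (7), $n$, $k$, $\Gamma$ and $\log m$ are at most $Q$. Also $m^{O(1)}\varepsilon^{-O(k)}=\varepsilon^{-o(n)}$.

With probability $1-o(1)$, the following three properties hold.

- All rows of $A$ have norm at most $Q$.
- The vectors $CX_i$ have norms in $[1/Q,Q]$, and the lines they span meet at angles at least $1/Q$. This follows from Lemma 5.2 with $\delta\to0$ slowly.
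- For all $a$ with $1/2\le\|a\|\le2$ and all $x\ge1/m$,
$$\#\{r:|A_ra|\le x\}\le Qmx.\tag{8}$$

For (8), apply Chernoff's bound on a $1/m$-net of vectors $a$ and for dyadic $x$. The logarithm of the number of cases is $O(k\log m)\le Q$.

*Coordinates.* By the singular value decomposition, one of $O(m)$ fixed rotations of $\mathbb R^2$ turns any nonzero core into a positive multiple of $[a,e]$, where
$$\|a\|=1,\qquad\|e\|\le1,\qquad|\langle a,e\rangle|\le1/m.$$
Fix a rotation, and redefine $s_i,t_i$ by writing the rotated $CX_i$ as $s_i(1,t_i)$. After discarding at most one input, we have $|t_i|\le Q$, $|s_i|^{\pm1}\le Q$ and $|t_i-t_j|\ge1/Q$.

Split the inputs by the sign of $s_i$, and sort each group by $t_i$. For each three consecutive points of a group, let $D_j(u)$ be the second divided difference of the values $u_i/|s_i|$. There are at least $n-5$ such functionals. Their nonzero coefficients have absolute value between $1/Q$ and $Q$, and each involves one new coordinate. So a ball of radius $Q\varepsilon$ contains $D(y)$ for at most a $(Q\varepsilon)^{n-5}$ fraction of the labels $y$.

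If $B$ $\varepsilon$-fits $y$, then $\|D(u(B))\|\le Q$ and $\|D(y)-D(u(B))\|\le Q\varepsilon$. It therefore suffices to cover the vectors $D(u(B))$ of norm at most $Q$ by $m^{k+O(1)}\varepsilon^{-O(k)}$ balls of radius $\varepsilon$. Indeed, $m^k\le\varepsilon^{-(1-\zeta)n}$.

For the core $[a,e]$ we have
$$D_j=\sum_rv_r\,\Delta_j(A_ra,A_re),$$
where $\Delta_j(b,w)$ is the second divided difference of $t\mapsto\sigma(b+wt)$ on the $j$-th triple. The sign of $s_i$ does not matter here, because $\sigma(x)-\sigma(-x)$ is linear.

The function $\Delta_j$ vanishes unless the kink $-b/w$ lies strictly between the outer points of the triple. It is at least $|w|/Q$ when the kink lies in a suitable interval of length $1/Q$ next to the middle point.

*Small windows: $\|e\|\le\varepsilon^{-20}/m$.* Round $a$ to a $1/m$-net of the sphere with at most $(3m)^k$ points. By (8), each net point determines a set of at most $Q\varepsilon^{-20}$ neurons that can contribute to $D$. By (F1), their sum is a piecewise linear function of the core with $\varepsilon^{-O(k)}$ pieces. So $D$ lies in one of $m^k\varepsilon^{-O(k)}$ subspaces of dimension at most $2k$. Each subspace needs $(Q/\varepsilon)^{2k}$ balls.

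*Large windows: $\|e\|>\varepsilon^{-20}/m$.* Write $e=se'$, where $s\in[\varepsilon^{-20}/m,1]$ is a power of two and $1/2\le\|e'\|\le1$. Then $D$ is a positive multiple of the vector $H$ with entries
$$H_j=\frac1{\sqrt{ms}}\sum_rv_r\,\Delta_j(A_ra/s,\ A_re').$$

We first bound the derivatives of $H$ in the variables $(a/s,e')$ on the region $1/2<\|a\|<2$, $\|e'\|<2$. By (F1), there are at most $(3nm)^{2k}$ linear pieces, and they do not depend on $v$. On a piece that meets the region, each partial derivative has the form $(ms)^{-1/2}\sum_rv_rc_r$ with $|c_r|\le Q$. By (8), at most $Qms$ of the $c_r$ are nonzero. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all these derivatives are at most $Q$ for every rotation and every $s$.

Next take an $\varepsilon^{12}$-net, in the same variables, of the admissible pairs $(a,e')$. It has at most $m^k\varepsilon^{-O(k)}$ points. Including all rotations and all $s$, there are at most $\varepsilon^{-(1+o(1))n}$ net points. We claim that, with probability $1-o(1)$, $\|H\|\ge\varepsilon^{10}$ at all of them.

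At a net point $|\langle a,e'\rangle|\le\varepsilon^{20}$, so the density of $(A_ra,A_re')$ is bounded below on $[-2,2]^2$. Take $Q\ge1+\max_i|t_i|$ and consider $A_re'\in[1/Q,2/Q]$. This shows that each neuron has $\Delta_j\ge1/Q$ with probability at least $s/Q$. By Chernoff's bound, at least $ms/Q$ neurons do so, except with probability $\exp(-\varepsilon^{-20}/Q)$. This survives a union bound over all $j$ and all net points.

Given such an $A$, (F3) and $ms\ge\varepsilon^{-20}$ yield
$$\Pr_v\big(|H_j|\le\varepsilon^{10}\big)\le Q\varepsilon^{10}.$$
The larger group contains at least $n/5$ triples that span disjoint open intervals. They involve disjoint sets of neurons, so the corresponding $H_j$ are independent given $A$. Hence $\Pr_v(\|H\|\le\varepsilon^{10})\le\varepsilon^{(2-o(1))n}$, and a union bound proves the claim.

Together, the derivative bound and the claim show that the direction of $D$ is always within $Q\varepsilon^2$ of the direction of $H$ at a net point. Each such direction needs $Q/\varepsilon$ balls. This completes the covering. ∎

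In regime (7), random frozen weights thus need $(2+o(1))k_*$ trainable parameters with a $k\times2$ core. By Lemma 3.1, no design of the frozen weights and no other core shape can save more than a factor of $2+o(1)$.

## 7 Conclusion

In a factorized ReLU network, frozen random width substitutes for trainable parameters at a logarithmic rate. This permits memorization with fewer trainable parameters than samples, where the NTK matrix is necessarily singular.

Our proof gives no efficient way to find the core, and we do not know whether one exists. We also leave open whether the factor $\log\Gamma$ in Theorem 5.1(a) is necessary for crowded inputs.

## References

[1] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[2] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

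[3] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[4] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 4, 2010.

[5] O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171, 2010.

[6] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[7] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

[8] A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

[9] S. Park, J. Lee, C. Yun and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.

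[10] N. Ailon and S. Shit. Efficient NTK using dimensionality reduction. arXiv:2210.04807, 2022.

[11] M. Englert and R. Lazić. Adversarial reprogramming revisited. *NeurIPS*, 2022.

[12] A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.

[13] Z. Shen, H. Yang and S. Zhang. Deep network approximation in terms of intrinsic parameters. *ICML*, 2022.

[14] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[15] R. Parhi, P. Bohra, A. El Biari, M. Pourya and M. Unser. Random ReLU neural networks as non-Gaussian processes. *JMLR*, 2025.

[16] E. Williams et al. Expressivity of neural networks with random weights and learned biases. *ICLR*, 2025.

[17] A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

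[18] K. Tan, H. Du and Y. Feng. How much can a LoRA adapter memorize? Measuring adapter capacity in bits. arXiv:2607.21351, 2026.

[19] S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
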